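\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{\mathbb{R}}

\title{On $\mathcal{L}_\infty$ string stability of nonlinear heterogeneous platoons:\\ a proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the $\mathcal{L}_\infty$ string stability theorem of Monteil, Russo and Shorten. The theorem applies to finite platoons whose couplings vanish at the desired configuration and in which each vehicle contracts, globally and in the Euclidean norm, at a rate exceeding the bound on its coupling to the neighbours. We give an elementary proof with the same hypotheses and constants. It examines the vehicle and the instant at which the claimed bound would be exceeded the most, and applies the mean value theorem there. No Dini derivative, network matrix measure, comparison lemma or Gronwall inequality is needed. A linear example shows that, under these hypotheses, the bound is the best one that does not depend on the platoon length.
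\end{abstract}

\section{Introduction}

In a platoon, automated vehicles follow a leader in single file, and each one regulates its motion from the states of a few others. Stability of every fixed platoon is not enough for this to work, since the response to a disturbance may grow with the number of vehicles. String stability excludes such growth. Its $\mathcal{L}_\infty$ version bounds the largest deviation of any vehicle from its desired trajectory.

The platoons studied here are \emph{heterogeneous}, meaning that each vehicle has its own dynamics, and \emph{bidirectional}, meaning that it reacts to both of its neighbours. The coupling may be nonlinear, and it may be \emph{asymmetric}, with less weight on the follower than on the predecessor. For this class, \citet[Theorem~1]{MRS} obtained an explicit bound on the deviations from conditions on the individual vehicles. Our subject is the proof of that bound.

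\subsection*{Literature review}

String stability of nonlinear interconnections was formalized by \citet{SH}. \citet{BJ} introduced a version with disturbances on all vehicles and derived it from local properties for unidirectional strings. The theorem of \citet{MRS} allows bidirectional coupling, and it was later used for integral control design \citep{Silva21}.

The proof in \citep{MRS} rests on contraction theory. The errors of all vehicles are stacked in one vector, whose dynamics is written through an averaged Jacobian. The Dini derivative of a composite norm of this vector is estimated following \citet{DH}. The associated matrix measure is then bounded by the hierarchical lemma of \citet{RDS}, see also \citet{Strom}, and Gronwall's inequality concludes. \citet{XRM} treat general graphs and delays along the same lines, with a Halanay-type inequality in the last step. \citet{WZD} also use the Desoer--Haneda estimate and hierarchical matrix measures, in order to study the effect of the communication range.

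The most direct route that we know of in the existing literature goes through Lyapunov functions. Following the max-type construction for networks \citep{DRW}, one takes the largest of the individual errors as a Lyapunov function. Its Dini derivative is computed by Danskin's lemma, and the resulting inequality is integrated by a comparison lemma. Both tools are stated in \citep[Section~II]{DJB}. Alternatively, the errors can be kept as the components of a vector Lyapunov function and compared with a positive linear system \citep{Bellman}. Conditions for stability uniformly in the network size, in terms of vector Lyapunov functions, are given in \citep{Silva25}.

The device used below is classical. One shows that the difference between a function and its candidate bound cannot have a positive maximum, as in the weak maximum principle \citep{PW} and in the theory of differential inequalities \citep{Walter}. Looking only at the subsystem with the largest error is the idea behind the max-type construction. We claim neither idea as new.

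\subsection*{Contribution of this paper}

We offer the following: (i) a short, self-contained proof of Theorem~1 of \citep{MRS}, with unchanged hypotheses and constants. By maximizing over vehicles and time together, it dispenses with the nonsmooth calculus and the comparison results used by the routes above (Remark~\ref{rem:compare}); (ii) an example showing that those hypotheses imply no smaller bound that is independent of the number of vehicles (Proposition~\ref{prop:sharp}).

\section{Notation and problem formulation}

\subsection{Notation}

We write $\abs{\cdot}$ for the Euclidean norm and $\norm{\cdot}$ for the induced matrix norm. For a real square matrix $A$, the matrix measure $\mu_2(A)$ is the largest eigenvalue of $(A+A^T)/2$. For a signal $d$ we put $\norm{d}_{\mathcal{L}_\infty}:=\sup_{t\ge0}\abs{d(t)}$. The classes $\mathcal{K}$ and $\mathcal{KL}$ are as in \citep{Khalil}.

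\subsection{System description}

The model is that of \citep{MRS}. Vehicles $i=1,\dots,N$ have states $x_i\in\R^n$, and for $t\ge t_0\ge 0$ they obey
\begin{equation}\label{eq:sys}
\dot x_i=g_i(t,X)+d_i(t),
\end{equation}
where $X:=(x_1,\dots,x_N)$ and
\begin{equation}\label{eq:g}
g_i(t,X):=f_i(x_i)+\tilde h_{i,i-1}(t,x_{i-1},x_i)+\varepsilon_i\tilde h_{i,i+1}(t,x_{i+1},x_i)+\tilde h^{(0)}_i(t,x_i,x_0).
\end{equation}
Here: (i) the vehicle dynamics $f_i$ and the couplings $\tilde h_{i,i\pm1}$, $\tilde h_i^{(0)}$ are smooth ($C^1$ suffices); (ii) $\varepsilon_i\in[0,1]$ weighs the coupling to the follower; (iii) the leader signal $x_0=x_0(t)$ and the disturbances $d_i$ are piecewise continuous. The last vehicle has no follower, so $\tilde h_{N,N+1}:=0$. Solutions are continuous and piecewise $C^1$.

\subsection{Control goals}

The desired configuration $Y^*(t)=(y_1^*(t),\dots,y_N^*(t))$ is given for all $t\ge t_0$ and satisfies $\dot y_i^*=f_i(y_i^*)$. We set $y_0^*:=x_0$, and we denote the errors and the size of the disturbances by
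\[
z_i:=x_i-y_i^*\quad(i=1,\dots,N),\qquad z_0:=z_{N+1}:=0,\qquad D:=\max_i\norm{d_i}_{\mathcal{L}_\infty}.
\]
We take $D<\infty$, since otherwise the bounds below say nothing. The goal is the following property \citep{BJ,MRS}.

\begin{Definition}\label{def:ss}
A family of platoons \eqref{eq:sys}, one for each $N$, is \emph{disturbance $\mathcal{L}_\infty$ string stable} if there are $\alpha\in\mathcal{KL}$ and $\beta\in\mathcal{K}$, independent of $N$, such that every solution satisfies
\[
\max_i\abs{z_i(t)}\le\alpha\Big(\max_i\abs{z_i(t_0)},\,t-t_0\Big)+\beta(D),\qquad t\ge t_0.
\]
\end{Definition}

\section{Results}

We first state the theorem to be proved.

\begin{Theorem}[\citealp{MRS}]\label{thm:main}
Let $c\ne0$ and $\bar J>0$. Suppose that, for all $i=1,\dots,N$ and $t\ge t_0$:
\begin{enumerate}
\item[\bf C1 -] $\tilde h_{i,i-1}(t,y^*_{i-1},y^*_i)=\tilde h_{i,i+1}(t,y^*_{i+1},y^*_i)=\tilde h_i^{(0)}(t,y_i^*,x_0)=0$;
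\item[\bf C2 -] for all $x_{i-1},x_i,x_{i+1}\in\R^n$,
\begin{gather*}
\mu_2\left(\frac{\partial f_i}{\partial x_i}+\frac{\partial\tilde h_i^{(0)}}{\partial x_i}+\frac{\partial\tilde h_{i,i-1}}{\partial x_i}+\varepsilon_i\frac{\partial\tilde h_{i,i+1}}{\partial x_i}\right)\le-c^2,\\
\norm{\frac{\partial\tilde h_{i,i-1}}{\partial x_{i-1}}}\le\bar J,\qquad
\norm{\frac{\partial\tilde h_{i,i+1}}{\partial x_{i+1}}}\le\bar J;
\end{gather*}
\item[\bf C3 -] $\varepsilon_i<c^2/\bar J-1$.
\end{enumerate}
Put $\bar c^2:=c^2-\bar J(1+\max_i\varepsilon_i)$, which is positive by {\bf C3}. Then every solution of \eqref{eq:sys} extends to all $t\ge t_0$ and satisfies
\begin{equation}\label{eq:bound}
\max_i\abs{z_i(t)}\le\rho(t):=e^{-\bar c^2(t-t_0)}\max_i\abs{z_i(t_0)}+\frac{1-e^{-\bar c^2(t-t_0)}}{\bar c^2}\,D .
\end{equation}
\end{Theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:proofs}. \qed

\begin{Corollary}
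Suppose that {\bf C1} and {\bf C2} hold for every $N$ with the same $c$ and $\bar J$, and that all gains satisfy $\varepsilon_i\le\bar\varepsilon$ for a fixed $\bar\varepsilon<c^2/\bar J-1$. Then the family is disturbance $\mathcal{L}_\infty$ string stable.
\end{Corollary}
\noindent\emph{Proof.} Let $\lambda:=c^2-\bar J(1+\bar\varepsilon)$, so that $0<\lambda\le\bar c^2$ for every $N$. By \eqref{eq:bound}, Definition~\ref{def:ss} holds with $\alpha(s,t)=e^{-\lambda t}s$ and $\beta(s)=s/\lambda$. \qed

\begin{Remark}
The idea of the proof is as follows. Suppose that the largest excess of an error over $\rho$, up to some time, is $m>0$. The vehicle attaining it has, at that instant, an error at least as large as those of its neighbours. Its own contraction therefore outweighs their influence, and the excess is decreasing at rate at least $\bar c^2m$. So the excess was larger a moment earlier, which is impossible.
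\end{Remark}

\begin{Remark}\label{rem:compare}
The Lyapunov routes start from the same one-vehicle estimate \eqref{eq:one} as our proof. The max-type route then needs three further steps, and each of them disappears here.
\begin{enumerate}
\item[(i)] It must handle the instants at which the error vanishes, where the norm is not differentiable. An error that exceeds $\rho\ge0$ is automatically nonzero.
\item[(ii)] It must differentiate $\max_i\abs{z_i}$, whose maximizing index changes with time. We select one index once and differentiate only that error.
\item[(iii)] It must integrate a Dini inequality. The usual proof of the comparison lemma \citep[Lemma~3.4]{Khalil} creates a strict inequality by perturbing the comparison equation, and then passes to the limit. Here the strict inequality $-\bar c^2m<0$ is supplied by {\bf C3}, so nothing is perturbed.
\end{enumerate}
The vector Lyapunov route avoids (ii), but it keeps (i) and needs a comparison theorem for systems in (iii).
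\end{Remark}

\section{Analytical Validation}

We now test \eqref{eq:bound} on a platoon that can be analyzed by hand. Fix $c\ne0$, $\bar J>0$ and $\varepsilon\in[0,1]$ with $q:=\bar J(1+\varepsilon)/c^2<1$, and let $r,D\ge0$. For $n=1$ and $t_0=0$, consider
\begin{equation}\label{eq:example}
\dot x_i=-c^2x_i+\bar J(x_{i-1}+\varepsilon x_{i+1})+D,\qquad x_i(0)=r,\qquad i=1,\dots,N,
\end{equation}
with $x_0=x_{N+1}=0$. This is \eqref{eq:sys} with $f_i(x_i)=-c^2x_i$, $\tilde h_{i,i\pm1}=\bar Jx_{i\pm1}$, $\tilde h_i^{(0)}=0$, $\varepsilon_i=\varepsilon$ and $d_i=D$. Conditions {\bf C1}--{\bf C3} hold with $Y^*=0$.

\begin{Proposition}\label{prop:sharp}
Let $M:=\max\{r,D/\bar c^2\}$. The solution of \eqref{eq:example} satisfies
\[
\rho(t)-2Mq^{\lfloor (N+1)/2\rfloor}\le\max_i\abs{x_i(t)}\le\rho(t),\qquad t\ge0 .
\]
\end{Proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:proofs}. \qed

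\medskip
Thus the largest error tends to $\rho$, uniformly in time, as $N\to\infty$. Among bounds that depend only on $c$, $\bar J$, $\max_i\varepsilon_i$, $\max_i\abs{z_i(t_0)}$, $D$ and $t-t_0$, the bound \eqref{eq:bound} is therefore the smallest one implied by {\bf C1}--{\bf C3}.

\section{Conclusions}

We proved the string stability bound of \citet{MRS}, under their conditions {\bf C1}--{\bf C3}, from the mean value theorem and the existence of a maximum on a compact set. We also showed that the bound is approached by long linear platoons satisfying those conditions. A better estimate that is uniform in the platoon length must therefore use more information about the couplings than {\bf C2} retains.

\appendix
\section*{Appendix}

\section{Mathematical tools}\label{app:tools}

Apart from one-variable calculus and the continuation of bounded solutions of differential equations, we use two facts of linear algebra. If $v\in\R^n$ is a unit vector, $w\in\R^n$ and $A\in\R^{n\times n}$, then
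\begin{equation}\label{eq:tools}
v^TAv\le\mu_2(A),\qquad v^TAw\le\norm{A}\abs{w}.
\end{equation}
The first holds because $v^TAv=v^T\frac{A+A^T}{2}v$, and the second is the Cauchy--Schwarz inequality.

\section{Proofs of the technical results}\label{app:proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

We work on the maximal interval of existence of the solution. Note that $\rho\ge0$, $\rho(t_0)=\max_i\abs{z_i(t_0)}$ and $\dot\rho=-\bar c^2\rho+D$.

\medskip
\noindent\emph{One vehicle.} Let $t$ be an instant at which $z_i\ne0$ and \eqref{eq:sys} holds, and put $v:=z_i/\abs{z_i}$. By {\bf C1}, $\dot y_i^*=g_i(t,Y^*)$. The mean value theorem for the scalar function $\theta\mapsto v^Tg_i(t,Y^*+\theta(X-Y^*))$ on $[0,1]$ gives
\[
\frac{d}{dt}\abs{z_i}=v^T\big(g_i(t,X)-g_i(t,Y^*)\big)+v^Td_i=\sum_{j=1}^N v^T\frac{\partial g_i}{\partial x_j}\,z_j+v^Td_i,
\]
with the Jacobians taken at a point of the segment from $Y^*$ to $X$. Only $j=i-1,i,i+1$ contribute. Since $z_i=\abs{z_i}v$, condition {\bf C2} and \eqref{eq:tools} bound these terms by $\bar J\abs{z_{i-1}}$, $-c^2\abs{z_i}$ and $\varepsilon_i\bar J\abs{z_{i+1}}$, respectively. Also $v^Td_i\le D$. Subtracting $\dot\rho$, we obtain
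\begin{equation}\label{eq:one}
\frac{d}{dt}\big(\abs{z_i}-\rho\big)\le R_i:=-c^2\abs{z_i}+\bar J\big(\abs{z_{i-1}}+\varepsilon_i\abs{z_{i+1}}\big)+\bar c^2\rho .
\end{equation}

\noindent\emph{The largest excess.} Suppose that \eqref{eq:bound} fails at some time $T$. Then the maximum $m$ of $\abs{z_i(t)}-\rho(t)$ over $i\in\{1,\dots,N\}$ and $t\in[t_0,T]$ is positive. Let it be attained at $(k,\tau)$. As $m>0$, we have $\tau>t_0$ and $z_k(\tau)\ne0$. Maximality in $i$ gives $\abs{z_{k\pm1}(\tau)}\le\abs{z_k(\tau)}$, and hence
\[
R_k(\tau)\le-\bar c^2\abs{z_k(\tau)}+\bar c^2\rho(\tau)=-\bar c^2m<0 .
\]
By continuity, $z_k\ne0$ and $R_k<0$ on some interval $[s,\tau]$ with $t_0\le s<\tau$. On that interval $\abs{z_k}-\rho$ is continuous and piecewise $C^1$, so it is strictly decreasing by \eqref{eq:one}. Its value at $s$ therefore exceeds $m$, a contradiction.

\medskip
Thus \eqref{eq:bound} holds as long as the solution exists. This rules out escape in finite time, so the solution exists for all $t\ge t_0$. \qed

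\subsection*{Proof of Proposition \ref{prop:sharp}}

The upper bound is Theorem~\ref{thm:main}. For the lower bound, let $w_i:=\rho-x_i$ for $i=0,\dots,N+1$. Since $\rho(t)$ is a convex combination of $r$ and $D/\bar c^2$, the upper bound gives $0\le w_i\le2M$. We have $\dot\rho=-c^2\rho+\bar J(1+\varepsilon)\rho+D$. Subtracting \eqref{eq:example} and integrating from $w_i(0)=0$ yields, for $1\le i\le N$,
\[
w_i(t)=\bar J\int_0^te^{-c^2(t-s)}\big(w_{i-1}(s)+\varepsilon w_{i+1}(s)\big)\,ds .
\]
Let $K:=\lfloor(N+1)/2\rfloor$. For $0\le k\le K$, let $W_k$ be the supremum of $w_i(t)$ over $t\ge0$ and $k\le i\le N+1-k$. Then $W_0\le2M$, and the integral formula gives $W_k\le qW_{k-1}$ for $1\le k\le K$. Hence $w_K\le2Mq^K$, that is, $x_K\ge\rho-2Mq^K$. \qed

\end{document}
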